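# Exact asymptotics for local convex hull support and boundary estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aaron and Bodart bounded the errors of the local convex hull by a multiple of $(\ln n/n)^{2/(d+1+2\alpha)}$, for supports in $\mathbb R^d$ with a two-sided rolling ball condition and densities bounded below by a multiple of the $\alpha$-th power of the distance to the boundary. For $d\ge2$, we replace these bounds by limit theorems. Under their assumptions, the normalized symmetric difference converges almost surely to an explicit curvature integral. When the density has an exact power behavior at the boundary, we also find the limit at the smaller radius that removes the logarithm. If in addition the boundary is $C^2$, we find the almost sure constant of the Hausdorff error and, when the boundary has a concave direction somewhere, the best constant that any radius can achieve for the support. Under two-sided power bounds on the density, the symmetric difference is asymptotically normal for both radii and all those between them.

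## 1 Introduction

Let $X_1,X_2,\dots$ be independent random points of $\mathbb R^d$, $d\geq2$, with a common density $f$ of compact support $S$, and let $\mathcal X_n=\{X_1,\dots,X_n\}$. An estimator $\hat S_n$ of $S$ is usually assessed by:

1. the volume $|\hat S_n\Delta S|$ of the symmetric difference;
2. the Hausdorff distances $d_H(\hat S_n,S)$ and $d_H(\partial\hat S_n,\partial S)$.

For the union of balls of Devroye and Wise [11], exact rates [7] and a central limit theorem [6] are known, but this estimator does not benefit from the smoothness of $\partial S$. The convex hull does, provided $S$ is convex. For it, one has Hausdorff rates [13], the exact asymptotic mean volume [4] and a central limit theorem [17]. The limit law of its Hausdorff error was found in the plane in [8]; see also recent work of Calka and Yukich in higher dimension.

For smooth non-convex supports and densities bounded away from zero, the $r$-convex hull has Hausdorff error $O((\ln n/n)^{2/(d+1)})$ [18] and mean error in volume $O(n^{-2/(d+1)})$ [3]. Aamari, Aaron and Levrard [1] extend the Hausdorff rate to submanifolds with boundary, and show that it is minimax up to logarithms.

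This paper concerns the local convex hull

$$\hat H_r=\bigcup_{X\in\mathcal X_n}\operatorname{conv}\big(B(X,r)\cap\mathcal X_n\big),$$

a fixed-radius version of the estimator of Getz and Wilmers [15]. Put

$$m=d-1,\qquad\beta=1+\alpha,\qquad\gamma=m+2\beta=d+1+2\alpha,\qquad\ell_n=(\ln n/n)^{1/\gamma}.$$

Suppose that balls roll freely inside and outside $S$, that $f\ge C_f\,d(\cdot,\partial S)^\alpha$ on $S$, and that $r_n=\lambda\ell_n$. Aaron and Bodart [2, Theorem 3] prove that

$$\ell_n^{-2}|\hat H_{r_n}\Delta S|\quad\text{and}\quad\ell_n^{-2}d_H(\partial\hat H_{r_n},\partial S)\quad\text{are almost surely bounded.}\tag{1}$$

This does not say how the errors depend on $\lambda$, $S$ and $f$, nor how they fluctuate. To our knowledge, no limit constant or limit law for these errors has been published.

We show that the first quantity in (1) converges, with no further assumption, to an explicit constant that does not depend on $f$. The second converges for every $\lambda$ when $\partial S$ is $C^2$ and $f$ has an exact power behavior at the boundary. Its limit is given by a variational problem, because the most likely empty region producing a large error need not be a cap, as it is for the convex hull. We solve this problem for large $\lambda$ in every dimension, and for every $\lambda$ for uniform samples in the plane. Under two-sided bounds on $f$, we also prove a central limit theorem for the volume error.

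The parabolic rescaling used throughout is borrowed from the theory of random polytopes, see [9]. The combination of a dependency graph with a local variance bound follows [17]. The subsequence argument of Section 4 is standard for random geometric graphs [16]. Simplices with a constrained enclosing radius, which appear in our limit, also define the $t$-convex hull of Divol [12].

Section 2 sets the framework and states the results. Section 3 proves the two strong laws for the volume, Section 4 treats the Hausdorff distance, and Section 5 the central limit theorem. Section 6 computes the constants.

## 2 General framework and main results

### 2.1 Notation and geometrical concepts

We write $B(z,r)$ for a closed ball and $\sigma$ for the surface measure on $\partial S$. The *depth* of $z\in S$ is $d(z,\partial S)$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the boundary point considered.

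**Definition 1.** The compact set $S$ satisfies **(R)** if there is $R>0$ such that, for each $x\in\partial S$ and some unit vector $u_x$, the ball $B(x+Ru_x,R)$ lies in $S$ and the interior of $B(x-Ru_x,R)$ misses $S$.

We use the following classical consequences of (R), see [14, 19]. The boundary is a $C^1$ hypersurface and $x\mapsto u_x$ is $1/R$-Lipschitz. Each point at distance less than $R$ from $\partial S$ is uniquely written $x+su_x$ with $|s|<R$, and this distance is $|s|$. Identify the tangent space at $x$ with $\mathbb R^m$. In a cylinder of fixed size around $x$, the set $S$ coincides with $\{x+w+su_x:s\ge\varphi_x(w)\}$, where

$$|\varphi_x(w)|\le\|w\|^2/R,\qquad\|\nabla\varphi_x(w)\|\le C\|w\|.\tag{2}$$

For a symmetric matrix $K$, let $q_K(v)=\frac12\langle Kv,v\rangle$. By Rademacher's theorem, the shape operator $K_x=-Du_x$ exists for $\sigma$-almost every $x$. At such a point $\|K_x\|\le1/R$ and $\varphi_x(w)=q_{K_x}(w)+o(\|w\|^2)$. If $\partial S$ is $C^2$, this expansion is uniform in $x$. The *concavity* at $x$ is

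$$\kappa(x)=\max\{0,\,-\text{(smallest eigenvalue of }K_x)\}.$$

**Definition 2.** For $\alpha\ge0$, we consider three conditions on $f$, in increasing order of strength.

- **(D1)** $f(z)\ge C_f\,d(z,\partial S)^\alpha$ on $S$, for some $C_f>0$.
- **(D2)** (D1) holds, and $f(z)\le C_f'\,d(z,\partial S)^\alpha$ near $\partial S$.
- **(D3)** (D1) holds, and $s^{-\alpha}f(x+su_x)\to g(x)$ as $s\downarrow0$, uniformly on $\partial S$, for a continuous function $g$.

The assumptions of [2, Theorem 3] are (R) and (D1).

**Definition 3.** A finite family of points $v_i\in\mathbb R^m$, with positive weights $p_i$ of sum one, is *$\rho$-admissible* if $\sum p_iv_i=0$ and the $v_i$ lie in some ball of radius $\rho$. For $A\subset\mathbb R^m\times\mathbb R$, let

$$Z_\rho(A)=\inf\Big\{\sum p_ih_i:\ (v_i,h_i)\in A,\ (p_i,v_i)\text{ is }\rho\text{-admissible}\Big\}.$$

For a function, $Z_\rho$ is applied to its graph.

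The barycenter minimizes the mean squared distance, so every $1$-admissible family satisfies

$$\|v_i\|\le2,\qquad\sum p_i\|v_i\|^2\le1.\tag{3}$$

**Definition 4.** For a bounded Borel function $y:\mathbb R^m\to[0,\infty)$, put $J(y)=\beta^{-1}\int y^\beta$. For $c>0$, let

$$\tau(K,c)=\sup\{Z_1(q_K+y):J(y)\le c\}.$$

### 2.2 Main results

Radii are deterministic unless stated otherwise.

**Theorem 1.** *Assume (R) and (D1). If $r_n\to0$ and $nr_n^\gamma\to\infty$, then*

$$\frac{|\hat H_{r_n}\Delta S|}{r_n^2}\longrightarrow\frac12\int_{\partial S}\kappa\,d\sigma\quad\text{a.s.}$$

The first quantity in (1) thus tends to $\frac{\lambda^2}2\int\kappa\,d\sigma$. Its rate is exact if and only if $\kappa>0$ on a set of positive measure. For smaller radii, the logarithm disappears and the density enters the limit.

**Theorem 2.** *Assume (R) and (D3), and let $r_n=\lambda n^{-1/\gamma}$ with $\lambda>0$. Let $\mathcal P_x$ be a Poisson process on $\{(v,h):h\ge q_{K_x}(v)\}$ with intensity $\lambda^\gamma g(x)(h-q_{K_x}(v))^\alpha$. Then*

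$$n^{2/\gamma}|\hat H_{r_n}\Delta S|\longrightarrow\lambda^2\int_{\partial S}\mathbb E|Z_1(\mathcal P_x)|\,d\sigma(x)\in(0,\infty)\quad\text{a.s.}$$

For a $C^2$ boundary and under (D3), set

$$\bar\kappa=\max_{\partial S}\kappa,\qquad T(\lambda)=\lambda^2\max_{x\in\partial S}\tau\Big(K_x,\frac m{\gamma\lambda^\gamma g(x)}\Big).$$

**Theorem 3.** *Assume (R), (D3), and that $\partial S$ is $C^2$. With probability one, for every $\lambda>0$ and every sequence $(r_n)$, possibly depending on the data, such that $r_n/\ell_n\to\lambda$,*

$$\lim_n\frac{d_H(\partial\hat H_{r_n},\partial S)}{\ell_n^2}=\lim_n\frac{d_H(\hat H_{r_n},S)}{\ell_n^2}=\max\Big\{\frac{\lambda^2\bar\kappa}2,\,T(\lambda)\Big\}.\tag{4}$$

*If $\bar\kappa>0$, the equation $T(\lambda)=\lambda^2\bar\kappa/2$ has a unique solution $\lambda_*$, and*

$$\ell_n^{-2}\inf_{r>0}d_H(\hat H_r,S)\longrightarrow\lambda_*^2\bar\kappa/2\quad\text{a.s.}\tag{5}$$

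So when $\bar\kappa>0$, no radius improves asymptotically on $\lambda_*\ell_n$ for $d_H(\hat H_r,S)$, even one chosen with knowledge of $S$. The two criteria then call for radii of different orders.

**Corollary 1.** *Under the assumptions of Theorem 3, if $\bar\kappa>0$, no deterministic sequence of radii gives almost surely both $|\hat H_{r_n}\Delta S|=O(n^{-2/\gamma})$ and $d_H(\hat H_{r_n},S)=O(\ell_n^2)$.*

The function $T$ has a closed form in two cases.

**Proposition 1.** *Under the assumptions of Theorem 3:*

*i) For all $\lambda$ we have $T(\lambda)\ge T_\infty>0$, with equality for $\lambda$ large enough, where*

$$T_\infty=\max_{x:\,K_x\text{ positive definite}}\left(\frac{m\,\Gamma(1+\gamma/2)\sqrt{\det K_x}}{\gamma\,(2\pi)^{m/2}\,\Gamma(\beta)\,g(x)}\right)^{2/\gamma}.$$

*ii) If $d=2$, $f$ is uniform (so $\alpha=0$), and $k=\max_xK_x$, then*

$$T(\lambda)=\begin{cases}\dfrac{|S|}{6\sqrt2\,\lambda}+\dfrac{k\lambda^2}3&\text{if }4\sqrt2\,k\lambda^3\le|S|,\\[2mm](k|S|^2/32)^{1/3}&\text{otherwise.}\end{cases}$$

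The last result covers the radius of [2], that of Theorem 2, and all those between them.

**Theorem 4.** *Assume (R), (D2), and $c_1n^{-1/\gamma}\le r_n\le c_2\ell_n$ for large $n$, with $c_1,c_2>0$. Let $D_n=|\hat H_{r_n}\Delta S|$. Then $\operatorname{Var}D_n=r_n^{d+3}n^{o(1)}$, and $\operatorname{Var}D_n\asymp r_n^{d+3}$ if $nr_n^\gamma$ is bounded. For every $a<\min\{m/2,\beta\}$,*

$$\sup_{t\in\mathbb R}\left|\mathbb P\Big(\frac{D_n-\mathbb ED_n}{\sqrt{\operatorname{Var}D_n}}\le t\Big)-\Phi(t)\right|=O(r_n^a),$$

*where $\Phi$ is the standard normal distribution function.*

## 3 Proof of Theorems 1 and 2

### 3.1 Technical framework and lemmas

From now on (R) and (D1) hold, $r=r_n\to0$, the quantity $N=nr^\gamma$ is bounded away from zero, and $n$ is large.

**Poisson samples.** Unless stated otherwise, $\hat H$ denotes the local convex hull of radius $r$ of a Poisson process $\Pi_n$ with intensity $nf$. Events hold *with overwhelming probability* (w.o.p.) if their complements have probability $O(n^{-p})$ for every $p$. Since $\mathbb P(\#\Pi_n=n)\ge1/(e\sqrt n)$, a property that holds w.o.p. for $\Pi_n$ holds w.o.p. for $\mathcal X_n$. By the Borel–Cantelli lemma, it then holds almost surely for all large $n$.

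**Local coordinates.** For $x\in\partial S$, put

$$\Psi_x(v,h)=x+rv+r^2hu_x,\qquad q_{x,r}(v)=r^{-2}\varphi_x(rv),\qquad\omega_r(x)=\sup_{\|v\|\le9}|q_{x,r}(v)-q_{K_x}(v)|.$$

The functions $\omega_r$ are uniformly bounded and tend to zero almost everywhere. The convergence is uniform if $\partial S$ is $C^2$.

In the window $\|v\|\le9$, $|h|\le9/r$, we identify a point with its coordinates. We call $v$ its *position*, $h$ its *height* and $y=h-q_{x,r}(v)$ its *gap*. The point belongs to $S$ if and only if $y\ge0$. By the gradient bound in (2), its depth is then $(1+o(1))r^2y$, uniformly. As $\Psi_x$ has Jacobian $r^{m+2}$, the intensity of $\Pi_n$ in the coordinates $(v,y)$ is

$$\ge cNy^\alpha\ \text{ under (D1)},\qquad\le CNy^\alpha\ \text{ under (D2)},\qquad(1+o(1))Ng(x)y^\alpha\ \text{ under (D3)},\tag{6}$$

uniformly in the window and in $x$.

For $0<\varepsilon\le1/2$, let $G_\varepsilon$ be the event that every point of $S$ is within $\varepsilon r/10$ of the sample.

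**Lemma 1.** *For fixed $\varepsilon$, the event $G_\varepsilon$ holds w.o.p.*

*Proof.* By (R), a ball of radius $s\le R$ centered in $S$ contains a ball of radius $s/4$ whose points have depth at least $s/4$. Its probability is therefore at least $cs^{d+\alpha}$. Cover $S$ by $Cr^{-d}$ such balls with $s=\varepsilon r/20$. One of them is empty with probability at most $Cr^{-d}\exp(-cnr^{d+\alpha})$, and $nr^{d+\alpha}\ge cn^{\beta/\gamma}$. ∎

**Lemma 2.** *Fix $\varepsilon\in(0,1/2]$ and $M>0$. For $r$ small enough and all $x\in\partial S$:*

*i) Every point of $\hat H$ with $\|v\|\le6$ and $|h|\le6/r$ is a barycenter of sample points of the window whose positions lie in a ball of radius $1$.*

*ii) On $G_\varepsilon$, every point of $S$ of depth at least $3\varepsilon r/10$ belongs to $\hat H$.*

*iii) Let $(\bar v,\bar h)$, with $\|\bar v\|\le1$, be a barycenter of sample points with heights in $[-M,M]$ and positions in a ball of radius $1-\varepsilon$. On $G_\varepsilon$, we have $\Psi_x(\bar v,h)\in\hat H$ for all $h\in[\bar h,1/r]$.*

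*Proof.* For i), project onto the tangent space a ball $B(X,r)$ whose sample points have the given point in their convex hull.

For ii), let $s=\varepsilon r/10$ and $B(z,3s)\subset S$. For each unit vector $e$, some sample point $X$ lies in $B(z+2se,s)$. It satisfies $X\in B(z,3s)$ and $\langle X-z,e\rangle>0$. By separation,

$$z\in\operatorname{conv}(\Pi_n\cap B(z,3s)).\tag{7}$$

This hull lies in $\hat H$ because $6s\le r$. (The same argument appears in the proof of [2, Theorem 1].)

For iii), let $v_c$ be the center of the ball of positions. Some sample point $X$ is within $s+O(r^2)$ of $\Psi_x(v_c,0)$. The given points and their barycenter $z$ are then within $(1-\varepsilon)r+s+O(r^2)$ of $X$. The point $z'=z+4su_x$ has depth at least $3s$. Also $B(z',3s)\subset B(X,r)$, since $8s=4\varepsilon r/5$. By (7), both $z$ and $z'$ belong to $\operatorname{conv}(\Pi_n\cap B(X,r))$, and so does $[z,z']$. The points above $z'$ are covered by ii). ∎

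Let $F_x=\{t:|t|\le1/(4r),\ \Psi_x(0,t)\in\hat H\}$. Lemma 2 i), with (2) and (3), gives

$$F_x\subset[-1/R,\infty),\qquad F_x\subset[-\kappa(x)/2-\omega_r(x),\infty),\tag{8}$$

the second inclusion holding wherever $K_x$ exists. Every point of $\hat H\setminus S$ is of the form $\Psi_x(0,t)$ with $-1/r\le t<0$, and the same lower bounds apply to $t$. Hence $\hat H$ lies within $r^2/R$ of $S$.

Let $V$ be the volume of the part of $\hat H\Delta S$ within $r/4$ of $\partial S$. By Lemmas 1 and 2 ii),

$$V=|\hat H\Delta S|\quad\text{w.o.p.}\tag{9}$$

The area formula gives

$$V=r^2\int_{\partial S}L\,d\sigma,\qquad L(x)=\int_{F_x\Delta[0,1/(4r)]}\det(\mathrm{Id}-r^2tK_x)\,dt,\tag{10}$$

and the determinant is $1+O(r)$.

**Lemma 3.** *For each $p\ge1$, $\mathbb EL(x)^p$ is bounded uniformly in $x$ and $n$. The variable $V$ is a sum of at most $Cr^{-m}$ variables $V_j$, with $\|V_j\|_p\le C_pr^{m+2}$, which admit a dependency graph of bounded degree. Moreover $\operatorname{Var}V\le Cr^{m+4}$ and, for every $\delta>0$,*

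$$|V-\mathbb EV|\le n^\delta r^{2+m/2}\quad\text{w.o.p.}\tag{11}$$

*Proof.* Let $1/R\le t\le1/(4r)$. For each open orthant $O$ of $\mathbb R^m$, consider the two regions with positions in $O\cap B(0,1/8)$ and heights in $[t/2,t]$ or in $[2t,3t]$. By (2) and (6), each has mass at least $cNt^\beta$ for the intensity of $\Pi_n$.

Suppose all are occupied and choose a point in each. These points have diameter at most $r/4+3tr^2\le r$, so their convex hull lies in $\hat H$. A set that meets every open orthant has $0$ in its convex hull. The hull therefore contains $\{0\}\times[t,2t]$. Applying this to $t,2t,4t,\dots$ gives

$$\mathbb P\big([t,1/(4r)]\not\subset F_x\big)\le Ce^{-ct^\beta}.$$

Together with (8), this bounds the moments of $L(x)$.

Partition $\partial S$ into cells $Q_j$ using a cubic grid of side $r$, and let $V_j=r^2\int_{Q_j}L\,d\sigma$. There are at most $Cr^{-m}$ cells, each of measure at most $Cr^m$, so $\|V_j\|_p\le C_pr^{m+2}$. Whether $z\in\hat H$ depends only on the sample in $B(z,2r)$. We thus get a dependency graph of bounded degree by joining cells whose $3r$-neighborhoods meet.

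Finally expand $\mathbb E(V-\mathbb EV)^{2p}$ for an integer $p$. A term vanishes unless each of its indices is equal or adjacent to another one. At most $C_pr^{-mp}$ terms remain, so the moment is at most $C_pr^{p(m+4)}$. The variance bound and (11) follow. ∎

### 3.2 Proof of Theorem 1

Fix $\varepsilon\in(0,1/4)$ and a point $x$ where $K_x$ exists. If $\kappa(x)>0$, let $e$ be a unit eigenvector for the smallest eigenvalue. Otherwise let $e=0$. In both cases $q_{K_x}(\pm e)=-\kappa(x)/2$.

Consider the regions with gap in $[0,\varepsilon]$ and position in $\pm(1-2\varepsilon)e+(O\cap B(0,\varepsilon))$, where $O$ is an open orthant. Let $A_x$ be the event that all are occupied. By (6), $\mathbb P(A_x^c)\le2^{m+1}e^{-c_\varepsilon N}$.

On $A_x$, the sample points in these regions have positions in $B(0,1-\varepsilon)$, and $0$ lies in the convex hull of these positions. Their heights are at most $-\kappa(x)/2+C\varepsilon+\omega_r(x)$, where $C$ does not depend on $\varepsilon$. By Lemma 2 iii),

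$$F_x\supset\big[-\kappa(x)/2+C\varepsilon+\omega_r(x),\ 1/(4r)\big]\quad\text{on }A_x\cap G_\varepsilon.\tag{12}$$

With (8), this gives $|L(x)-\kappa(x)/2|\le C(\varepsilon+r+\omega_r(x))$ on that event. On its complement we use Lemma 3 and the Cauchy–Schwarz inequality. We obtain

$$\Big|\frac V{r^2}-\frac12\int\kappa\,d\sigma\Big|\le C\Big(\varepsilon+r+\int\omega_r\,d\sigma\Big)+W_n,\tag{13}$$

where $W_n\ge0$ and $\mathbb EW_n\le C\big(e^{-c_\varepsilon N}+\mathbb P(G_\varepsilon^c)\big)^{1/2}$. By dominated convergence $\int\omega_r\,d\sigma\to0$. Hence $\mathbb EV/r^2\to\frac12\int\kappa\,d\sigma$.

We claim that the left side of (13) is at most $C\varepsilon$ w.o.p. For those $n$ with $N\ge\sqrt n$, apply Markov's inequality to $W_n$. For the others, $r\le n^{-1/(2\gamma)}$, and we apply (11) with $\delta<m/(4\gamma)$. Using (9), passing to $\mathcal X_n$, and letting $\varepsilon\to0$ proves the theorem. ∎

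### 3.3 Proof of Theorem 2

Here $N=\lambda^\gamma$. Fix $x$ where $K=K_x$ exists and write $\mathcal P=\mathcal P_x$. We show that $L(x)\to|Z_1(\mathcal P)|$ in law. Define

$$\mathcal P_M=\mathcal P\cap\{h\le q_K(v)+M\},\qquad\mathcal P^M=\mathcal P\cup\{h\ge q_K(v)+M\}.$$

The variable $Z_1(\mathcal P)$ is almost surely finite: it is bounded below by (3), and there are points above every $O\cap B(0,1)$. We claim that almost surely

$$\lim_{\varepsilon\to0,\ M\to\infty}Z_{1-\varepsilon}(\mathcal P_M)=Z_1(\mathcal P)=\lim_{M\to\infty}Z_1(\mathcal P^M).\tag{14}$$

The smallest enclosing radius of a finite family is a homogeneous function of the points, so it equals $1$ only on a Lebesgue null set. Thus, almost surely, every $1$-admissible family from $\mathcal P$ is $(1-\varepsilon)$-admissible for some $\varepsilon$. This gives the first equality.

For the second, note that $Z_1(\mathcal P^M)$ increases with $M$ and is at most $Z_1(\mathcal P)$. Choose a $1$-admissible family in $\mathcal P^M$ that is optimal up to $1/M$, and view it as a probability measure $\mu_M$. Positions are bounded, heights are bounded below, and mean heights are bounded above. Hence $(\mu_M)$ is tight.

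Along a subsequence, $\mu_M$ converges weakly to some $\mu$, and the enclosing unit balls converge to a unit ball $B$. The sets $\mathcal P^M$ are closed and decrease to $\mathcal P$, so $\mu$ is carried by $\mathcal P\cap(B\times\mathbb R)$. Its mean position is $0$ and its mean height is at most $\lim Z_1(\mathcal P^M)$. In finite dimension, the mean of an integrable law lies in the convex hull of any set that carries it. Therefore $Z_1(\mathcal P)\le\lim Z_1(\mathcal P^M)$, which proves (14).

By (6), the intensity of $\Pi_n$ on $\{\|v\|\le2,\ 0\le y\le M\}$ converges in $L^1$ to $\lambda^\gamma g(x)y^\alpha$. We can thus couple $\Pi_n$ and $\mathcal P$ so that, with probability tending to one, they have the same positions and gaps in this set. (Gaps for $\mathcal P$ are measured from $q_K$.) On this event and on $G_\varepsilon$, Lemma 2 yields

$$\big[Z_{1-\varepsilon}(\mathcal P_M)+\omega_r(x),\ 1/(4r)\big]\subset F_x\subset\big[Z_1(\mathcal P^M)-\omega_r(x),\ \infty\big).$$

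Let $n\to\infty$ and then use (14). This gives the convergence in law.

The moment bounds of Lemma 3 give $\mathbb EL(x)\to\mathbb E|Z_1(\mathcal P_x)|$, and allow us to integrate in $x$. So $\mathbb EV/r^2$ converges to the finite integral in the theorem. That integral is positive, since $Z_1(\mathcal P_x)\ge1$ when $\mathcal P_x$ misses $\{\|v\|\le2,\ h\le1\}$. Almost sure convergence for $\mathcal X_n$ follows from (9) and (11). ∎

## 4 Proof of Theorem 3

### 4.1 Technical lemmas

In this section the assumptions of Theorem 3 hold.

**Lemma 4.** *The function $\tau$ is finite, continuous, and nondecreasing in $K$ and in $c$. It satisfies*

$$\sup\{Z_\rho(q_K+y):J(y)\le c\}=\rho^2\tau(K,\rho^{-\gamma}c),\tag{15}$$

$$\frac1\beta\int_{B(0,1)}\big(\tau(K,c)-q_K\big)_+^\beta\le c.\tag{16}$$

*The function $T$ is continuous and positive, and $T(\lambda)\to\infty$ as $\lambda\to0$.*

*Proof.* Replacing $y$ by $\rho^2y(\cdot/\rho)$ multiplies $J$ by $\rho^\gamma$ and gives (15).

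For $\|v\|\le1$, the pair $\pm v$ is $1$-admissible, so $\frac12(y(v)+y(-v))\ge Z_1(q_K+y)-q_K(v)$. Convexity of $s\mapsto s^\beta$ and integration give (16), hence finiteness.

Monotonicity is clear. By (3), $\tau$ is $\frac12$-Lipschitz in $K$. Since $Z_1(q_K+y)$ is concave in $y$ and $J$ is convex, $\tau$ is concave in $c$. It is therefore jointly continuous. It does not depend on the orthonormal basis, so $T$ is continuous.

At a point of $S$ farthest from the origin, $K_x$ is positive definite. Taking $y$ constant on $B(0,2)$ and zero elsewhere, we get $T(\lambda)\ge c\lambda^{2-\gamma/\beta}=c\lambda^{-m/\beta}$. ∎

We will twice need to *recenter* a weighted family of positions. Suppose its barycenter is $\bar v$ and $0<\|v_0-\bar v\|\le\varepsilon$. Add the point

$$v'=\bar v+\varepsilon\frac{v_0-\bar v}{\|v_0-\bar v\|}\quad\text{with weight}\quad\frac{\|v_0-\bar v\|}\varepsilon,\tag{17}$$

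and reduce the other weights proportionally. The barycenter becomes $v_0$, and the enclosing radius grows by at most $\varepsilon$.

Now take $r=\lambda\ell_n$, and put $c_x=m/(\gamma\lambda^\gamma g(x))$ and $\tau_*=T(\lambda)/\lambda^2$. Then

$$Ng(x)c_x=\frac m\gamma\ln n,\qquad r^{-m}=n^{m/\gamma+o(1)}.\tag{18}$$

**Lemma 5.** *For each $t>\tau_*$ there is $\eta>0$ such that, for large $n$, with probability at least $1-n^{-\eta}$, every point of $S$ of depth greater than $tr^2$ belongs to $\hat H$.*

*Proof.* Fix $t_1\in(\tau_*,t)$. By Lemma 4 we can choose $\varepsilon\in(0,1/8)$ such that, with $\rho=1-4\varepsilon$ and for all $x$,

$$J(y)\le(1+\varepsilon)c_x\quad\Longrightarrow\quad Z_\rho(q_{K_x}+y)<t_1.\tag{19}$$

*Step 1: two likely events.* Let $E_x$ be the event that every $v\in B(0,1)$ is within $\varepsilon/4$ of the position of a sample point with gap at most $M$. By a finite covering and (6), $\mathbb P(E_x^c)\le C_\varepsilon\exp(-c_\varepsilon NM^\beta)$. Fix $M$ so that this is $O(1/n)$. On $E_x$, the separation argument used for (7) shows that every $v'\in B(0,1/2)$ is a barycenter of such positions, all within $\varepsilon$ of $v'$.

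Let $\delta\in(0,\varepsilon)$ be a small number, chosen below. Tile $\mathbb R^m$ by cubes of diameter $\delta$, and let $C_1,\dots,C_k$ be those that meet $B(0,2)$. Let $Y_j$ be the minimum of $1/\delta$ and of the gaps of the sample points above $C_j$. Put $y_x=\sum_jY_j\mathbf 1_{C_j}$.

The $Y_j$ are independent, and by (6),

$$\mathbb P(Y_j>s)\le\exp\big(-(1-o(1))Ng(x)|C_j|s^\beta/\beta\big)\quad\text{for all }s\ge0.$$

Thus $(1-o(1))Ng(x)J(y_x)$ is stochastically dominated by a sum of $k$ independent standard exponential variables. Since $k$ is fixed, (18) shows that the event $E_x'=\{J(y_x)\le(1+\varepsilon)c_x\}$ fails with probability at most $n^{-(1+\varepsilon)m/\gamma+o(1)}$.

Take a $\delta r$-net of $\partial S$ with $O(r^{-m})$ points. As $m<\gamma$, there is $\eta>0$ such that, with probability at least $1-n^{-\eta}$, the events $G_\varepsilon$, $E_x$ and $E_x'$ hold for all $x$ in the net. We work on this event.

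*Step 2: covering near a point $x$ of the net.* Here $C$ may depend on $\varepsilon$ and $M$, but not on $\delta$. By (19), some $\rho$-admissible family satisfies

$$\sum p_i\big(q_{K_x}(v_i)+y_x(v_i)\big)<t_1.$$

Since $q_{K_x}(v_i)\ge-2/R$, the indices with $y_x(v_i)=1/\delta$ have total weight at most $C\delta$. Delete them and renormalize. Replace each remaining $v_i$ by the sample point that realizes $Y_j$ in its cube. The resulting family has positions in a ball of radius $\rho+\delta$, mean position of norm at most $C\delta$, and mean height at most $t_1+C\delta+o(1)$.

Let $\|v_0\|\le2\delta$. If $\delta$ is small, we can recenter at $v_0$ by (17), giving weight at most $C\delta$ to a point $v'\in B(0,1/2)$. Then replace $v'$ by the combination of sample points provided by $E_x$. All positions now lie in a ball of radius $\rho+\delta+2\varepsilon\le1-\varepsilon$. The heights are bounded independently of $n$, and their mean is still at most $t_1+C\delta+o(1)$. By Lemma 2 iii),

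$$\Psi_x(v_0,h)\in\hat H\quad\text{whenever }\|v_0\|\le2\delta\text{ and }t_1+C\delta+o(1)\le h\le1/r.\tag{20}$$

We choose $\delta$ small enough that also $t_1+C\delta+4\delta^2/R<t$.

*Step 3: conclusion.* Points of depth at least $r/4$ are covered by Lemma 2 ii). Let $z=x'+su_{x'}$ with $tr^2<s<r/4$, and let $x$ be a point of the net within $\delta r$ of $x'$. Write $z=\Psi_x(v_0,h)$. Since $u$ is Lipschitz, $\|v_0\|\le2\delta$ and $h\le1/r$. Moreover $s\le r^2(h-q_{x,r}(v_0))$, so $h\ge t-4\delta^2/R$. By (20), $z\in\hat H$. ∎

**Lemma 6.** *For each $t\in(0,\tau_*)$, w.o.p. some $x\in\partial S$ satisfies $d(x,\hat H)>tr^2$.*

*Proof.* Let $x_0$ attain the maximum defining $T(\lambda)$, and write $K=K_{x_0}$. By (15) and continuity, there are $\varepsilon\in(0,1)$ and a bounded function $y$ with

$$J(y)<c_{x_0},\qquad t_1:=Z_{1+\varepsilon}(q_K+y)>t.$$

Choose tangent frames continuously near $x_0$, and define

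$$U_x=\Psi_x\big(\{\|v\|\le3,\ 0\le h-q_{x,r}(v)\le y(v)\}\big).$$

For $x$ in a small fixed neighborhood of $x_0$ and $n$ large, we have $q_{x,r}\ge q_K-(t_1-t)/2$ on $B(0,3)$. By (6) and (18), we may also assume that $U_x$ has mass at most $(m/\gamma-\eta)\ln n$, for some $\eta>0$.

This neighborhood contains at least $cr^{-m}$ points whose sets $U_x$ are disjoint. The probability that all these sets are occupied is at most $\exp(-cr^{-m}n^{\eta-m/\gamma})\le\exp(-n^{\eta/2})$.

Suppose that $U_x$ is empty and that some $\Psi_x(\bar v,\bar h)\in\hat H$ is within $tr^2$ of $x$. Then $\|\bar v\|\le tr$ and $\bar h\le t$. Write this point as a barycenter as in Lemma 2 i). The positions $v_i$ lie in $B(0,3)$ and $U_x$ is empty, so

$$\bar h\ge\sum p_i(q_K+y)(v_i)-(t_1-t)/2.$$

Recentering at $0$ by (17) produces a $(1+\varepsilon)$-admissible family. The added point has weight $O(r)$, and $q_K+y$ is bounded near $0$. The sum above is therefore at least $t_1-o(1)$. This gives $\bar h>t$ for large $n$, a contradiction. ∎

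### 4.2 Proof of Theorem 3 and Corollary 1

We return to the sample $\mathcal X_n$ and set

$$a_n(r)=\max_{z\in\hat H_r}d(z,S),\qquad b_n^-(r)=\max_{x\in\partial S}d(x,\hat H_r),\qquad b_n^+(r)=\sup_{z\in S\setminus\hat H_r}d(z,\partial S).$$

The set $\hat H_r$ increases with $r$ and with the sample. So $a_n$ is nondecreasing in both, and $b_n^\pm$ are nonincreasing.

If $a_n,b_n^+<R$, then $b_n^-\le b_n^+$ and

$$\max(a_n,b_n^-)\ \le\ d_H(\hat H_r,S),\ d_H(\partial\hat H_r,\partial S)\ \le\ \max(a_n,b_n^+).\tag{21}$$

Indeed, $\hat H_r$ contains all points of $S$ of depth greater than $b_n^+$, and no point at distance greater than $a_n$ from $S$. Thus $\partial\hat H_r$ lies between these two levels and meets every normal segment joining them. This gives the upper bounds. The lower bound by $b_n^-$ is immediate. If $a_n>0$, a point of $\hat H_r$ farthest from $S$ belongs to $\partial\hat H_r$, since moving it along the outer normal increases its distance to $S$.

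*Outer error.* Let $r=\lambda\ell_n$. By (8), $a_n(r)\le(\bar\kappa/2+o(1))r^2$. Conversely, fix $\varepsilon$ and take $cr^{-m}$ points of $\{\kappa>\bar\kappa-\varepsilon\}$ at mutual distances at least $5r$. For $\Pi_n$, the corresponding events $A_x$ of Section 3.2 are independent and have probability at least $1/2$. One of them occurs w.o.p., and (12) applies there. Hence

$$a_n(\lambda\ell_n)/\ell_n^2\to\lambda^2\bar\kappa/2\quad\text{a.s.}\tag{22}$$

*Inner error.* Lemma 6 gives $\liminf b_n^-(\lambda\ell_n)/\ell_n^2\ge T(\lambda)$ almost surely.

For the upper bound, let $\lambda'<\lambda$ and $t>T(\lambda')$. The failure event in Lemma 5 is decreasing in the sample, and $\mathbb P(\#\Pi_n\le n)\ge1/2$. Therefore $\mathbb P(b_n^+(\lambda'\ell_n)>t\ell_n^2)\le2n^{-\eta}$. These probabilities are summable along $n_k=k^p$, for an integer $p>1/\eta$. For large $k$ and $n_k\le n<n_{k+1}$, we have $\lambda\ell_n\ge\lambda'\ell_{n_k}$. So, almost surely,

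$$b_n^+(\lambda\ell_n)\le b_{n_k}^+(\lambda'\ell_{n_k})\le t\ell_{n_k}^2=(t+o(1))\ell_n^2.$$

Letting $t\downarrow T(\lambda')$ and $\lambda'\uparrow\lambda$, we get

$$b_n^\pm(\lambda\ell_n)/\ell_n^2\to T(\lambda)\quad\text{a.s.}\tag{23}$$

With probability one, (22) and (23) hold for all rational $\lambda$. By monotonicity in $r$ and continuity of the limits, they then hold along every sequence with $r_n/\ell_n\to\lambda>0$. Together with (21), this proves (4).

By (23), $T$ is nonincreasing. It is also continuous and positive, so $\lambda_*$ exists and is unique when $\bar\kappa>0$. For every $r>0$, comparing $r$ with $\lambda_*\ell_n$ gives

$$d_H(\hat H_r,S)\ge\max\{a_n(r),b_n^-(r)\}\ge\min\{a_n(\lambda_*\ell_n),\,b_n^-(\lambda_*\ell_n)\}.$$

This is the lower bound in (5), and (4) gives the upper bound. ∎

*Proof of Corollary 1.* Suppose $d_H(\hat H_{r_n},S)=O(\ell_n^2)$ almost surely. By (22), (23), monotonicity, and the fact that $T(\lambda)\to\infty$ as $\lambda\to0$, the ratio $r_n/\ell_n$ stays away from $0$ and $\infty$. Theorem 1 then gives $|\hat H_{r_n}\Delta S|\asymp\ell_n^2$, which is not $O(n^{-2/\gamma})$. ∎

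## 5 Proof of Theorem 4

### 5.1 A lower bound on the variance

An additional observation may reduce $S\setminus\hat H$ while enlarging $\hat H\setminus S$. We work where the second effect is negligible.

**Lemma 7.** *Under (R) and (D2), for each $\theta\in(0,1)$ there is $c_\theta>0$ such that, for large $n$,*

$$\operatorname{Var}V\ge c_\theta\exp(-CN\theta^\beta)\,r^{m+4},$$

*where $C$ does not depend on $\theta$.*

*Proof.* Let $\Sigma$ be the set of $x\in\partial S$ such that $\langle z-x,u_x\rangle\ge0$ for all $z\in S$. Minimizing linear forms over $S$ shows that the Lipschitz map $u$ sends $\Sigma$ onto the unit sphere. Hence $\sigma(\Sigma)>0$. On $\Sigma$ we have $q_{x,r}\ge0$, so $q_{K_x}$ is convex wherever it is defined.

By Egorov's theorem, $\omega_r\to0$ uniformly on a subset of $\Sigma$ of positive measure. This subset contains at least $cr^{-m}$ points $x_j$ at mutual distances at least $20r$. Define the disjoint sets

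$$U_j=\Psi_{x_j}\big(\{\|v\|\le3,\ q_{x_j,r}(v)\le h\le\theta\}\big).$$

By (6), $U_j$ is empty with probability at least $\exp(-CN\theta^\beta)$.

By (2), $U_j$ contains the cylinder

$$\|v\|\le\min\{1/4,\sqrt{\theta R}/2\},\qquad\theta/2\le h\le\theta,$$

on which the gap is at least $\theta/4$. If $U_j$ is empty, Lemma 2 i) shows that $\hat H$ misses this cylinder.

In the coordinates $(v,h)$, fix $d+1$ small disjoint balls in the cylinder, such that any choice of one point in each spans a simplex of volume at least $c_\theta$. Let $B_j$ be the event that all these balls are occupied. Then $\mathbb P(B_j)\ge c_\theta$. On $B_j$, such a simplex lies in $\hat H\cap S$, because its true diameter is less than $r$.

Freeze the sample outside $U_j$, and pass from the empty configuration in $U_j$ to any configuration in $B_j$. The set $\hat H$ grows, and gains a volume at least $c_\theta r^{m+2}$ in the cylinder. All newly covered points are within $2r$ of $U_j$. By Lemma 2 i) and the convexity of $q_{K_{x_j}}$, they satisfy $h\ge q_{x_j,r}(v)-2\omega_r(x_j)$. Those outside $S$ therefore have volume $o(r^{m+2})$, uniformly over configurations. So $V$ decreases by at least $c_\theta r^{m+2}/2$.

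Let $M_j=\mathbb E[V\mid\Pi_n\cap U_j]$. Comparing two independent copies of $M_j$ gives

$$\operatorname{Var}M_j\ge c_\theta\exp(-CN\theta^\beta)\,r^{2m+4}.$$

The restrictions $\Pi_n\cap U_j$ are independent. Thus the $M_j-\mathbb EV$ are projections of $V-\mathbb EV$ on mutually orthogonal subspaces, and $\operatorname{Var}V\ge\sum_j\operatorname{Var}M_j$. ∎

### 5.2 Proof of Theorem 4

Write $\mu=\mathbb EV$ and $s^2=\operatorname{Var}V$, and fix a small $\delta>0$. Since $N\le C\ln n$, Lemma 7 with $\theta$ small and Lemma 3 give

$$cn^{-\delta}r^{m+4}\le s^2\le Cr^{m+4}.\tag{24}$$

When $N$ is bounded, the factor $n^{-\delta}$ can be dropped.

We use [10, Theorem 2.7]. Suppose that $k$ centered variables have a dependency graph of maximal degree $D\ge1$, third absolute moments at most $b^3$, and a sum of variance one. Then this sum is within Kolmogorov distance $75D^{10}kb^3$ of the standard normal law. By Lemma 3 we may take $k\le Cr^{-m}$ and $b=Cr^{m+2}/s$, so

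$$\sup_t\big|\mathbb P((V-\mu)/s\le t)-\Phi(t)\big|\le Cn^{3\delta/2}r^{m/2}.\tag{25}$$

It remains to pass to $\mathcal X_n$. The functional $V$ depends only on the sample within $3r$ of $\partial S$. By (D2), this layer has probability $p_n\le Cr^\beta$. The total variation distance between the binomial law with parameters $(n,p_n)$ and the Poisson law with mean $np_n$ is at most $p_n$ [5]. Together with (9) for $\mathcal X_n$, this gives a coupling with

$$\mathbb P(D_n\ne V)\le Cr^\beta.\tag{26}$$

Both $D_n$ and $V$ are bounded by a constant. By (9) and (11), both lie within $n^\delta r^{2+m/2}$ of $\mu$ w.o.p. Comparing their first two moments about $\mu$ by means of (24) and (26), we find

$$\frac{|\mathbb ED_n-\mu|}s+\Big|\frac{\operatorname{Var}D_n}{s^2}-1\Big|\le Cn^{4\delta}r^\beta.\tag{27}$$

Now $r=n^{-1/\gamma+o(1)}$, $m+4=d+3$, and $\delta$ is arbitrary. So (24) and (27) give the statements on the variance. By (25)–(27), the Kolmogorov distance in the theorem is at most $Cn^{4\delta}(r^{m/2}+r^\beta)$, which is $O(r^a)$ for $\delta$ small enough. ∎

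## 6 Explicit constants

### 6.1 Proof of Proposition 1

*i)* Let $K$ be positive definite and $t>0$. The cap $y=(t-q_K)_+$ satisfies $Z_1(q_K+y)\ge t$ and

$$J(y)=\frac{(2\pi)^{m/2}\,\Gamma(\beta)}{\Gamma(1+\gamma/2)}\,\frac{t^{\gamma/2}}{\sqrt{\det K}}.\tag{28}$$

This gives $T(\lambda)\ge T_\infty$. We have $T_\infty>0$ because some $K_x$ is positive definite.

Suppose that $t=\lambda^2\tau(K_x,c_x)>T_\infty$ for some $x$. After a change of variable, (16) reads

$$\frac1\beta\int_{B(0,\lambda)}(t-q_{K_x})_+^\beta\le\frac m{\gamma g(x)}.\tag{29}$$

If the smallest eigenvalue of $K_x$ is at least $2T_\infty/\lambda^2$, then $B(0,\lambda)$ contains $\{q_{K_x}\le T_\infty\}$. In that case (29) contradicts (28) and the definition of $T_\infty$.

Otherwise $q_{K_x}\le T_\infty/2$ on the centered cylinder of length $\lambda$ and radius $\sqrt{RT_\infty/2}$ directed by the corresponding eigenvector. For large $\lambda$, this cylinder lies in $B(0,\lambda)$, so the left side of (29) is at least $c\lambda$. This is impossible beyond a threshold that does not depend on $x$.

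*ii)* Here $m=\beta=1$ and $c_x=|S|/(3\lambda^3)$ for all $x$. By monotonicity of $\tau$, the maximum defining $T$ is attained where the curvature is $k>0$. We show that $\tau(k,c)$ is the solution $t>0$ of

$$I(t):=\int_{-\sqrt2}^{\sqrt2}\big(t-kv^2/2\big)_+\,dv=c.\tag{30}$$

Suppose that $w=q_k+y$ satisfies $Z_1(w)\ge t$, and let $\rho=\min\{\sqrt2,\sqrt{2t/k}\}$. For $0<\theta<\pi/2$, the points $-\rho\cos\theta$ and $\rho\sin\theta$ are at distance at most $2$. With weights proportional to $\sin\theta$ and $\cos\theta$, they form a $1$-admissible pair. Hence

$$\sin\theta\,\big(w(-\rho\cos\theta)-t\big)+\cos\theta\,\big(w(\rho\sin\theta)-t\big)\ge0.$$

Integration in $\theta$ gives $\int_{-\rho}^\rho(w-t)\ge0$, and so $J(y)\ge I(t)$.

We now exhibit $y$ with $Z_1(q_k+y)\ge t$ and $J(y)=I(t)$. If $t\le k$, take the cap $(t-q_k)_+$. If $t>k$, put $s=(t-k)/\sqrt2$ and $y=w-q_k$, where

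$$w(v)=\begin{cases}t+s|v|&\text{if }|v|\le1,\\t-s|v|&\text{if }1<|v|\le\sqrt2,\\q_k(v)&\text{if }|v|>\sqrt2.\end{cases}$$

Then $y\ge0$, and $J(y)=I(t)$ because $\int_0^1v\,dv=\int_1^{\sqrt2}v\,dv$. An interval of length $2$ lies in $[-1,\infty)$, where $w(v)\ge t-sv$, or in $(-\infty,1]$, where $w(v)\ge t+sv$. Thus $Z_1(w)\ge t$, and (30) is proved.

Finally, $I(t)=\frac43t\sqrt{2t/k}$ for $t\le k$, and $I(t)=2\sqrt2\,(t-k/3)$ for $t\ge k$. Solving (30) with $c=|S|/(3\lambda^3)$ and multiplying by $\lambda^2$ gives the stated formula. ∎

### 6.2 An example

Take the uniform law on the planar annulus $\{a\le\|z\|\le1\}$, with $0<a<1$. Theorem 1 gives $|\hat H_{r_n}\Delta S|\sim\pi r_n^2$ almost surely, whenever $r_n\to0$ and $nr_n^3\to\infty$, whatever the size of the hole.

Here $k=1$ and $\bar\kappa=1/a$. For $a\ge1/2$, the best Hausdorff constant (5) is the cap value $\big(\pi^2(1-a^2)^2/32\big)^{1/3}$. For $a<1/2$ it is strictly larger, and equals $\lambda_*^2/(2a)$ with

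$$\lambda_*^3=\frac{\pi a(1-a^2)}{\sqrt2\,(3-2a)}.$$
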